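\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,natbib,setspace}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{condition}{Condition}[section]
\numberwithin{equation}{section}
\newcommand{\cE}{\mathcal E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\pto}{\stackrel{p}{\rightarrow}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\step}[1]{\medskip\noindent\underline{Step #1}\ }

\title{Synthetic Control Inference for Staggered Adoption\\ at Every Horizon under Short Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\onehalfspacing

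\begin{abstract}
Cao, Lu and Wu show that their synthetic control test for staggered adoption has asymptotically correct size when the number $T$ of pre-treatment periods grows, while the numbers $N$ of units and $S$ of post-treatment periods stay fixed. We give a test whose size converges to the nominal level uniformly over all $N$, all $S$, all non-random adoption dates, and all linear hypotheses with a given number of restrictions. The weights may be non-random or trained on an asymptotically independent sample. We assume short-memory shocks with four moments that satisfy uniform non-degeneracy and anti-concentration conditions. A fixed number of polynomial and unit-root trends is allowed, provided known never-treated units span the latter. For a fixed panel with such shocks, and under the original conditions on the weights, we also show that the original test remains valid when $S=o(T)$ and that this range is sharp. Ergodicity alone, which suffices for fixed $S$, does not suffice for either result.
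\end{abstract}

\section{Introduction}

A policy that spreads from one jurisdiction to the next usually takes years to do so. The stretch of data after the first adoption is then a large part of the sample. For example, the study of board gender diversity rules by \citet{CLW}, hereafter CLW, has seventeen annual observations on boards and follows the effects into the sixth year. The questions asked of such data range from the effect in a single period to the average over all treated periods.

CLW extend the synthetic control method of \citet{ADH} to this setting, with not-yet-treated units in the donor pool. Their main theorem states that an end-of-sample test of a linear hypothesis has asymptotically correct size. The theorem lets the number $T$ of pre-treatment periods grow, and holds fixed the number $N$ of units and the number $S$ of post-treatment periods.

This leaves two difficulties. First, the critical value comes from sliding a window of length $S$ through the pre-treatment sample. It does not exist when $S\ge T$, and we show that it can be wrong whenever $S/T$ does not vanish. Second, when there are stochastic trends, the primitive condition of CLW asks that each unit's trend loading be a convex combination of the other loadings. This cannot hold if the loadings are distinct, since one of them is an extreme point.

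In this paper we construct one test for all horizons. We partial out the stochastic trends using a few never-treated units and apply synthetic control weights to the residuals. For the critical value, we resample the post-treatment shocks in short blocks and simulate the estimation error of the trend coefficients. Theorem~\ref{thm:main} shows that the size tends to the nominal level uniformly over $N$, $S$, the adoption dates, the weights, the hypothesis and the law of the data. There is no rate condition linking $N$ or $S$ to $T$, and no convex hull or invertibility condition on the weights. The statistic need not be approximately normal.

The theorem holds fixed the number of restrictions and the number of trends. It assumes exact unit roots spanned by known never-treated units, non-random adoption dates, and shocks that satisfy short-memory, fourth-moment, non-degeneracy and anti-concentration conditions with fixed constants. Estimated weights are covered if they come from an asymptotically independent training sample. For a fixed panel and $S=O(T)$, consistent full-sample weights are covered too.

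Short memory is stronger than the ergodicity that CLW assume, so for fixed $N$ and $S$ neither theorem contains the other. Two further results explain this trade. For a fixed panel under our assumptions and their conditions on the weights, their own test is valid when $S=o(T)$. In a Gaussian example its excess size, averaged over levels, is exactly $\arcsin(S/T)/\pi$. Under ergodicity alone, its size can approach one however slowly $S$ grows. Moreover, when $S/T\to\infty$, no interval for the average effect can both shrink under short memory and be valid under ergodicity.

Two bodies of work are closest to ours. The first treats short post-treatment periods. \citet{CD} apply the test of \citet{Andrews} to synthetic controls, and CLW build on their work. \citet{CWZ21} test sharp nulls by permuting residuals and allow many controls. \citet{MM21} allow many nonstationary controls with a fixed number of post-treatment periods. For staggered designs, \citet{CFPT} give non-asymptotic prediction intervals, whose guarantee is a lower bound on coverage. \citet{LX} calibrate across units instead of across time. See \citet{AFW} for a survey.

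The second studies the time-averaged effect on one unit as $S\to\infty$, through a central limit theorem; see \citet{CMM}, \citet{Li} and \citet{CWZt}. The last of these allows many controls, any limit of $S/T$, and an unrestricted common trend, and we borrow its idea of separating the estimation of the weights from the estimation of the level. \citet{MM22} analyze the average effect with integrated data. These results do not cover single periods or event-time averages over a few units. To our knowledge, no earlier procedure is known to be asymptotically exact uniformly across the two regimes and the contrasts between them.

Our ingredients are classical. We use the triangular form of \citet{Phillips}, the regression limit of \citet{PP}, the estimator of \citet{NW}, and the dependence measure of \citet{Wu}. Combining weights with a regression adjustment follows \citet{BFR}. Circular blocks and random block boundaries are due to \citet{PR92,PR94}, and the use of the Mallows distance to avoid a central limit theorem is due to \citet{BF}. The main new work concerns the product of the error in the estimated trend loadings with the future path of the trends. This bilinear term matters once $S$ is of order $T$, and its rank is unbounded when $N$ and $S$ grow.

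Section 2 presents the method and the main theorem. Section 3 determines the reach of the end-of-sample test and of ergodicity, and Section 4 concludes. Appendix A contains the proofs. Appendix B verifies the assumptions in a factor model.

\section{Synthetic Control Methods for Arbitrary Horizons}

\subsection{A Rubin model}

We observe units $i=1,\dots,N$ in periods $t=0,\dots,T+S$, where period $0$ only supplies a lag. Nobody is treated up to period $T$. The set of units under treatment in period $T+s$ is $D_s$. These sets are non-random and satisfy $\emptyset\ne D_1\subseteq\dots\subseteq D_S$. The outcome $y_{i,t}$ equals $y_{i,t}(1)$ in treated cells and $y_{i,t}(0)$ elsewhere, and $Y_t=(y_{1,t},\dots,y_{N,t})'$.

Let $\tau_s=(y_{i,T+s}(1)-y_{i,T+s}(0))_{i\in D_s}$ and stack these vectors in $\tau$. The parameter of interest is
$$\gamma=C\tau=\sum_{s=1}^S C_s\tau_s,$$
where $C\neq0$ is a non-random matrix with $q$ rows. Examples are the average effect on the treated (ATT) at a given event time, the ATT over all treated cells, and differences of such averages between policies. We place no restriction on $y_{i,t}(1)$. If $\tau$ is random, our confidence regions are prediction regions for the realized $\gamma$.

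We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_k$ for the $L^k$ norm.

\subsection{A spanning assumption}

\begin{assumption}[Spanning]\label{as:span}
Units $1,\dots,r$ are never treated. Write $Y_t(0)=(x_t',y_t(0)')'$ with $x_t\in\mathbb R^r$. Then
$$x_t=\mu_x(t)+\sum_{j=1}^t\eta_j,\qquad y_t(0)=\mu_y(t)+\Lambda x_t+e_t.$$
Here $\Lambda$ is a non-random matrix, and $\mu_x,\mu_y$ are polynomials of degree at most $p$ whose coefficients may be random. The process $z_t=(\eta_t',e_t')'$ is strictly stationary, with mean zero and nonsingular variance.
\end{assumption}

We call the first $r$ units \emph{anchors}. A stationary panel has $r=p=0$. In a factor model, the assumption asks that the trend loadings of the never-treated units span those of all units. Appendix B shows that the conditions of CLW imply this, and how to select the anchors in a fixed panel. An unrestricted time effect common to all units can be removed beforehand by subtracting one never-treated series from the others.

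For a matrix $c=[c_\eta,c_e]$ with $N$ columns, let $|c|^2=E\|c_\eta\eta_0\|^2+E\|c_ee_0\|^2$.

\begin{assumption}[Short memory]\label{as:dep}
(a) $z_t=F(\epsilon_t,\epsilon_{t-1},\dots)$ for i.i.d.\ innovations $\epsilon_t$. Let $z_t^{(j)}$ be $z_t$ with $\epsilon_j$ replaced by an independent copy. There is a non-increasing summable sequence $\delta=(\delta_k)_{k\ge0}$ such that $\|c(z_k-z_k^{(0)})\|_4\le\delta_k|c|$ for all row vectors $c$.

(b) For some $\kappa>0$, $E(\sum_tc_tz_t)^2\ge\kappa\sum_t|c_t|^2$ for all finite sequences of row vectors $c_t$.
\end{assumption}

Both parts are stated relative to $|c|$. They therefore allow strong stationary factors and do not involve $N$.

\subsection{Estimation of parameters of interest}

Regress $((x_t-x_{t-1})',y_t')'$ on $(1,t,\dots,t^p,x_t')$ by least squares over $t=1,\dots,T$. Use the fitted coefficients to form residuals $\widehat z_t$ for all $t\le T+S$. A \emph{weight matrix} for period $T+s$ is a matrix $H_s$ with one row for each unit of $D_s$ and $N$ columns, such that the columns in $D_s$ form the identity and the first $r$ columns are zero. The remaining columns hold the negatives of the donor weights. We set
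$$\widetilde\tau_s=H_s\widehat z_{T+s},\qquad \widetilde\gamma=C\widetilde\tau .$$

The weights of CLW are one choice. They regress each unit on an intercept and a convex combination of all other units, collect the slopes in $\widehat B$, and put $\widehat M=(I-\widehat B)'(I-\widehat B)$. Their normal equations separate across periods and give
\begin{equation}\label{eq:clw}
\widehat\tau_s=\widehat H_s(Y_{T+s}-\bar Y),\qquad \widehat H_s=(\widehat M_{D_sD_s})^{-1}\widehat M_{D_s\cdot},
\end{equation}
where $\bar Y=T^{-1}\sum_{t=1}^TY_t$. Setting the first $r$ columns of $\widehat H_s$ to zero gives a weight matrix. With this choice and $r=p=0$, we have $\widetilde\tau=\widehat\tau$.

Let $g_s=C_sH_s$ and $\varphi(u)=(1,u,\dots,u^p)'$, and define
$$w_t=\begin{pmatrix}\varphi(t/T)\\ T^{-1/2}\sum_{j=1}^t\eta_j\end{pmatrix},\qquad U=\frac1{\sqrt T}\sum_{t=1}^Tz_tw_t',\qquad Q=\frac1T\sum_{t=1}^Tw_tw_t'.$$
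The regressors are an invertible linear transformation of $w_t$. Hence
\begin{equation}\label{eq:error}
\cE:=\widetilde\gamma-\gamma=\sum_{s=1}^Sg_s\big(z_{T+s}-T^{-1/2}UQ^{-1}w_{T+s}\big).
\end{equation}
With $G_s=\sum_{j=s}^Sg_j$, the scale of this error is given by
$$\sigma^2=\sum_{s}|g_s|^2+\frac1T\sum_{l=0}^p\Big|\sum_{s}(1+s/T)^lg_s\Big|^2+\frac{\mathbf 1\{r>0\}}{T^2}\sum_{s}|G_s|^2 .$$

A \emph{configuration} consists of $N$, $S$, the sets $D_s$, the matrix $C$, non-random weight matrices $H_s$, and a law for the potential outcomes.

\begin{theorem}\label{thm:est}
Fix $(p,q,r,\delta,\kappa)$. As $T\to\infty$, $\widetilde\gamma-\gamma=O_p(\sigma)$ uniformly over the configurations that satisfy Assumptions \ref{as:span} and \ref{as:dep}. Moreover,
\begin{equation}\label{eq:sigma}
\sigma^2\le(p+3)(1+S/T)^{2p+2}\sum_s|g_s|^2 .
\end{equation}
\end{theorem}

By a \emph{fixed panel} we mean that $N$ and the law of $\{Y_t(0)\}$ do not change with $T$. For a fixed panel with bounded weights and $S=O(T)$, the error is $O_p(\|C\|)$. The ATT over all treated cells is then estimated at rate $S^{-1/2}$. If $r=p=0$, its error is $O_p(S^{-1/2}+T^{-1/2})$ for all $S$.

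\subsection{Inference methods}

To test $H_0:C\tau=d$ we use $\widetilde P=\|\widetilde\gamma-d\|^2$. We obtain the critical value by simulating \eqref{eq:error}. Choose an integer block length $b$ with
\begin{equation}\label{eq:b}
b\to\infty,\qquad b^2/T\to0 .
\end{equation}
The same $b$ serves for every $N$, $S$ and $C$.

For the post-treatment shocks, place $\widehat z_1,\dots,\widehat z_T$ on a circle. Draw blocks of $b$ consecutive residuals with independent uniform starting points, and concatenate them. Discard an initial number of entries, the \emph{offset}, drawn uniformly from $\{0,\dots,b-1\}$. Call the next $S$ entries $z_s^*=(\eta_s^{*\prime},e_s^{*\prime})'$, $s=1,\dots,S$. The offset prevents a contrast from always straddling a block boundary.

For the pre-treatment part, let $\Omega=\sum_{k\in\mathbb Z}E[z_kz_0']$ and $\Gamma^+=\sum_{k\ge0}E[z_k\eta_0']$. Put
$$\widehat\Gamma_k=\frac1T\sum_{t=k+1}^T\widehat z_t\widehat z_{t-k}',\qquad \widehat\Gamma=\sum_{k=0}^{b-1}\Big(1-\frac kb\Big)\widehat\Gamma_k,\qquad \widehat\Omega=\widehat\Gamma+\widehat\Gamma'-\widehat\Gamma_0,$$
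and let $\widehat\Gamma^+$ be the first $r$ columns of $\widehat\Gamma$. Independently of the blocks, draw a Brownian motion $Z^*=(Z_\eta^{*\prime},Z_e^{*\prime})'$ with the positive semidefinite variance $\widehat\Omega$. With $W^*(u)=(\varphi(u)',Z^*_\eta(u)')'$, define
\begin{equation}\label{eq:bm}
U^*=\int_0^1dZ^*\,W^{*\prime}+[0,\widehat\Gamma^+],\qquad Q^*=\int_0^1W^*W^{*\prime}du,\qquad \xi^*=Z_\eta^*(1),
\end{equation}
where the first integral is an It\^o integral. The simulated error is
\begin{equation}\label{eq:star}
\cE^*=\sum_{s=1}^Sg_s\big(z^*_s-T^{-1/2}U^*Q^{*-1}w^*_s\big),\qquad w_s^*=\begin{pmatrix}\varphi(1+s/T)\\ \xi^*+T^{-1/2}\sum_{j=1}^s\eta_j^*\end{pmatrix}.
\end{equation}
The matrices $Q$ and $Q^*$ are invertible with probability tending to one, and any convention may be used otherwise.

Let $\widetilde q_{1-\alpha}$ be the $(1-\alpha)$-quantile of $\|\cE^*\|^2$ given the data. We reject when $\widetilde P>\widetilde q_{1-\alpha}$. The confidence region is $\mathcal C=\{d:\|\widetilde\gamma-d\|^2\le\widetilde q_{1-\alpha}\}$.

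CLW assume that the distribution function of their statistic is continuous and increasing at the critical value. We need a uniform form of continuity.

\begin{assumption}[Anti-concentration]\label{as:anti}
There is a non-decreasing function $\omega$ with $\omega(0+)=0$ such that
$$\Pr\Big(\Big|\,\big\|\textstyle\sum_tc_tz_t-v\big\|^2-x\Big|<\rho\Big)\le\omega(\rho)$$
for all $v\in\mathbb R^q$, $x\in\mathbb R$, $\rho>0$, and all finite sequences of $q\times N$ matrices with $\sum_t|c_t|^2=1$.
\end{assumption}

Lemma \ref{lem:prim} verifies all three assumptions, with constants free of $N$, in a factor model driven by a linear process.

\begin{theorem}\label{thm:main}
Fix $(p,q,r,\delta,\kappa,\omega)$ and $\alpha\in(0,1)$, and let $b$ satisfy \eqref{eq:b}. Then, as $T\to\infty$,
$$\sup\big|\Pr(\gamma\in\mathcal C)-(1-\alpha)\big|\to0,$$
where the supremum is over all configurations that satisfy Assumptions \ref{as:span}--\ref{as:anti}. In particular, under $H_0$, $\Pr(\widetilde P>\widetilde q_{1-\alpha})\to\alpha$ uniformly in $N$ and $S$. The radius of $\mathcal C$ is $O_p(\sigma)$, uniformly over the same configurations.
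\end{theorem}

Because the theorem is uniform over the weights, it extends to estimated ones.

\begin{corollary}\label{cor:weights}
Let the weight matrices be random, and keep the other conditions of Theorem \ref{thm:main}. Then $\Pr(\gamma\in\mathcal C)\to1-\alpha$ in each of the following cases.

(a) The procedure is run on the last $n\to\infty$ pre-treatment periods, with $n$ in place of $T$. The total variation distance between the joint law of the weights and $\{z_t\}_{t>T-n}$ and the product of their marginal laws tends to zero.

(b) The panel is fixed, and $H_s$ depends on $s$ only through $D_s$. There are fixed weight matrices $H(D)$ such that $(1+S/T)^{p+1}\max_s\|H_s-H(D_s)\|\pto0$.
\end{corollary}

Part (a) allows any algorithm to be trained on an initial part of the sample, if the absolute regularity coefficient across the gap that follows tends to zero. The weights need not converge or be bounded. When $S=O(T)$, part (b) asks only for consistency. This holds for the weights in \eqref{eq:clw} if $\widehat B$ converges and the invertibility condition of CLW holds.

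\subsection{Implementation}

The procedure can be summarized as follows.
\begin{enumerate}
\item[\textsc{Step} 1.] Choose the contrast $C$, the degree $p$, the anchors, and a block length such as $b=\lceil T^{1/3}\rceil$. Obtain weight matrices as in Corollary \ref{cor:weights}.
\item[\textsc{Step} 2.] Run the pre-treatment regression. Compute $\widehat z_t$, $\widetilde\gamma$, $\widehat\Omega$ and $\widehat\Gamma^+$.
\item[\textsc{Step} 3.] Draw $\cE^*$ repeatedly from \eqref{eq:star}, without refitting the weights. Use the quantile of $\|\cE^*\|^2$ to test $H_0$ or to form $\mathcal C$.
\end{enumerate}
For a stationary panel, $U^*Q^{*-1}w_s^*$ is a single $N(0,\widehat\Omega)$ vector common to all $s$.

\section{The Reach of the End-of-Sample Test}

\subsection{Growing horizons}

In the notation of \eqref{eq:clw}, the statistic of CLW is $\widehat P=\|C\widehat\tau-d\|^2$. With full-sample estimates, their critical value $\widehat q_{1-\alpha}$ is the empirical $(1-\alpha)$-quantile of
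$$\Big\|\sum_{s=1}^SC_s\widehat H_s(Y_{t+s}-\bar Y)\Big\|^2,\qquad t=1,\dots,T-S .$$
Let $\bar\Lambda=[I_r,\Lambda']'$. In the \emph{two-unit design}, $N=2$, only unit 1 is treated, and $\gamma$ is its average effect over the $S$ periods.

\begin{theorem}\label{thm:range}
(a) Consider a fixed panel that satisfies Assumptions \ref{as:span}--\ref{as:anti} with $p=0$. Suppose $\widehat B\pto B$ for a non-random $B$ with $(I-B)\bar\Lambda=0$. Suppose also that $M_{DD}$ is invertible, where $M=(I-B)'(I-B)$ and $D$ is a fixed set containing $D_S$. If $S=o(T)$, then under $H_0$, $\Pr(\widehat P>\widehat q_{1-\alpha})\to\alpha$ for every sequence of adoption dates and of matrices $C$ with $q$ rows.

(b) In the two-unit design with independent standard normal untreated outcomes, under $H_0$ and for all $S<T$,
$$\int_0^1\big\{\Pr(\widehat P>\widehat q_{1-\alpha})-\alpha\big\}\,d\alpha=\frac1\pi\arcsin\frac ST .$$
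\end{theorem}

The conditions on $B$ in (a) restate those of CLW: convergent weights, stationary prediction errors, and invertibility. In the example of (b), their test is asymptotically exact at all levels if and only if $S/T\to0$. Sliding-window quantiles for plain sums of a single series over growing horizons were studied earlier by \citet{ZXW}.

\subsection{Ergodicity alone}

Call a two-unit process \emph{ergodic} if its untreated outcomes are i.i.d.\ $N(0,I_2)$ vectors plus an independent stationary ergodic process with mean zero and finite fourth moments. Such a process satisfies the assumptions of the theorem of CLW for every fixed $S$.

\begin{theorem}\label{thm:erg}
Consider the two-unit design with a given sequence $S=S_T$.

(a) If $S\to\infty$ and $S=o(T)$, there is an ergodic process for which, under $H_0$, $\limsup_T\Pr(\widehat P>\widehat q_{1-\alpha})=1$ for every $\alpha\in(0,1)$.

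(b) Let $S/T\to\infty$. Let $\mathcal I_T$ be any interval computed from the data whose length tends to zero in probability for every fixed panel that satisfies Assumptions \ref{as:span}--\ref{as:anti} with $r=p=0$ and some $(\delta,\kappa,\omega)$. Then there are an ergodic process and treated outcomes for which $\liminf_T\Pr(\gamma\in\mathcal I_T)=0$.
\end{theorem}

The interval of Theorem \ref{thm:main} does shrink in the setting of (b). So some restriction on dependence beyond ergodicity is unavoidable. We do not claim that Assumption \ref{as:dep} is the weakest one possible.

\section{Conclusion}

Under Assumptions \ref{as:span}--\ref{as:anti}, asymptotically exact synthetic control inference for staggered adoption needs only a long pre-treatment sample and weights that are independent of it. The numbers of units and of post-treatment periods are unrestricted, and one critical value rule handles single periods, long averages, and everything between.

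Our results give no rate for the size error and no evidence on very short samples. They also do not cover a growing number of restrictions, roots close to but different from one, or adoption dates that respond to the shocks.

\appendix
\section{Proofs of Results}

To prove a uniform statement, we take an arbitrary sequence of configurations indexed by $T$ and pass to subsequences when convenient. Constants in $\lesssim$ depend only on the quantities held fixed. The proofs of Theorems \ref{thm:est} and \ref{thm:main} use only that $(g_s)$ is non-random, is not identically zero, and has zeros in its first $r$ columns.

For a block-diagonal invertible $A$, replacing $(z_t,g_s)$ by $(Az_t,g_sA^{-1})$ leaves $\cE$, $\sigma$, the law of $\cE^*$ and the assumptions on $z$ unchanged. In the lemmas and those two proofs we therefore take $\Var(\eta_t)=I$ and $\Var(e_t)=I$, so that $|c|=\|c\|$. Then $\Omega\succeq\kappa I$. If $r=0$, all terms involving $\eta$ are deleted.

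Let $\theta_h=\sum_{k\ge h}\delta_k$ and $\bar\theta_b=b^{-1}\sum_{h=1}^b\theta_h$; both tend to zero. Set $\delta_k=0$ for $k<0$, and let $\mathcal F_t=\sigma(\epsilon_j:j\le t)$. We write $\cL$ for a law, $\cL^*$ for a law given the data, $d_{BL}$ for the bounded Lipschitz distance, and $d_2$ for the Mallows ($L^2$-Wasserstein) distance. To \emph{redraw} innovations is to replace them by independent copies. Bounds for row vectors extend to matrices by summing over rows.

\begin{lemma}\label{lem:mom}
Let $c,\tilde c,c_t$ be non-random row vectors and $m_{st}$ real numbers.

(a) $\|\sum_tc_tz_t\|_4^2\lesssim\sum_t|c_t|^2$, and $|E[(cz_k)(\tilde cz_0)]|\lesssim\delta_k|c||\tilde c|$ for $k\ge0$.

(b) $\Var\big(\sum_{s,t}m_{st}(cz_s)(\tilde cz_t)\big)\lesssim|c|^2|\tilde c|^2\sum_{s,t}m_{st}^2$.

(c) Obtain $\check z$ by redrawing all innovations dated $t_0$ or earlier. For $h\ge1$ and sums over $t\ge t_0+h$,
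$$E\Big(\sum_tc_t(z_t-\check z_t)\Big)^2\lesssim\theta_h\sum_t|c_t|^2,\qquad\sum_tE\|\eta_t-\check\eta_t\|^2\lesssim\theta_h .$$

(d) Divide time into blocks of length $b$, and let $h_t\in\{1,\dots,b\}$ be the position of $t$ in its block. Obtain $z^\dagger$ by redrawing, separately for each block, all innovations that precede it. The blocks of $z^\dagger$ are independent, each has the same law as under $z$, and $E(\sum_tc_t(z_t-z^\dagger_t))^2\lesssim\sum_t\theta_{h_t}|c_t|^2$.

(e) For $\mathcal F_T$-measurable matrices $K_s$ and $i\le r$, $E\|\sum_{s=1}^SK_s\eta_{T+s,i}\|\lesssim(\sum_sE\|K_s\|^2)^{1/2}$.
\end{lemma}

\begin{proof}
(a) Let $P_j=E[\cdot|\mathcal F_j]-E[\cdot|\mathcal F_{j-1}]$. Then $z_t=\sum_jP_jz_t$ and $P_jz_t=E[z_t-z_t^{(j)}|\mathcal F_j]$, so $\|P_jcz_t\|_4\le\delta_{t-j}|c|$. The inequalities of Burkholder and Young give
$$\Big\|\sum_tc_tz_t\Big\|_4^2\lesssim\sum_j\Big(\sum_t\delta_{t-j}|c_t|\Big)^2\le\theta_0^2\sum_t|c_t|^2.$$
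By orthogonality, the covariance is at most $|c||\tilde c|\sum_j\delta_j\delta_{j+k}\le\theta_0\delta_k|c||\tilde c|$.

(b) Take $|c|=|\tilde c|=1$. By H\"older's inequality and (a), redrawing $\epsilon_j$ changes the sum by an amount whose $L^2$ norm is $\lesssim\sum_s\delta_{s-j}\|m_{s\cdot}\|+\sum_t\delta_{t-j}\|m_{\cdot t}\|$. The Efron--Stein inequality bounds the variance by the sum over $j$ of the squares of these norms. Now apply Young's inequality.

(c), (d) For any integers $h_t\ge1$, let $\bar z_t=E[z_t|\epsilon_j,\ j>t-h_t]$. The projections $R_j=E[\cdot|\epsilon_i,i\ge j]-E[\cdot|\epsilon_i,i>j]$ are mutually orthogonal. They satisfy $z_t-\bar z_t=\sum_{j\le t-h_t}R_jz_t$ and $\|R_jcz_t\|_2\le\delta_{t-j}|c|$. By Cauchy--Schwarz,
\begin{equation}\label{eq:proj}
E\Big(\sum_tc_t(z_t-\bar z_t)\Big)^2\le\sum_j\Big(\sum_{t:\,t-j\ge h_t}\delta_{t-j}|c_t|\Big)^2\le\theta_0\sum_t\theta_{h_t}|c_t|^2 .
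\end{equation}
For (c), take $h_t=t-t_0$ and note that $\check z-\bar z$ has the same law as $z-\bar z$. This gives the first bound. The middle expression in \eqref{eq:proj} gives $E\|\eta_t-\check\eta_t\|^2\lesssim\sum_{k\ge t-t_0}\delta_k^2$. Summing over $t$ and using $k\delta_k\le\theta_0$ gives the second. For (d), the block sums of $c_t(z_t^\dagger-\bar z_t)$ are independent and centered, and each is distributed as the corresponding sum for $z$. So \eqref{eq:proj} also holds for $z^\dagger$, and the triangle inequality applies.

(e) Use (c) with $t_0=T$ and write $\eta=\check\eta+(\eta-\check\eta)$. The first part is independent of $\mathcal F_T$, so (a) applies conditionally. Bound the second by Cauchy--Schwarz and (c).
\end{proof}

Let $\xi=T^{-1/2}\sum_{t=1}^T\eta_t$. Define $(U^-,Q^-,\xi^-)$ like $(U,Q,\xi)$, but with the sums stopped at $T-b$. Define $(U^\circ,Q^\circ,\xi^\circ)$ by \eqref{eq:bm}, using $\Gamma^+$ and a Brownian motion $Z$ with variance $\Omega$. The next lemma is a uniform version of a familiar limit.

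\begin{lemma}\label{lem:pre}
(a) $E\|cU\|^2+E\|cU^\circ\|^2\lesssim|c|^2$ and $E\|c(U-U^-)\|^2\lesssim|c|^2b^2/T$. Also, $Q-Q^-$ and $\xi-\xi^-$ are $o_p(1)$.

(b) For every $R$, uniformly over matrices $c$ with a given number of rows and $|c|\le R$,
$$d_{BL}\big(\cL(cU,Q,\xi),\cL(cU^\circ,Q^\circ,\xi^\circ)\big)\to0.$$
The same holds for $(cU^-,Q^-,\xi^-)$. Both $Q^{-1}$ and $(Q^\circ)^{-1}$ are $O_p(1)$.
\end{lemma}

\begin{proof}
(a) The first $p+1$ columns of $cU$ are linear in $z$, and the others form $T^{-1}\sum_{j\le t\le T}cz_t\eta_j'$. Lemma \ref{lem:mom}(a) and (b) bound their means and variances. For $U^\circ$ use the It\^o isometry. The other claims follow from Minkowski's and H\"older's inequalities, since $E\|w_t\|^4\lesssim1$ for $t\le T$.

(b) Take any bounded sequence $c=c_T$. Pass to a subsequence along which $c\Gamma^+$ and the long-run variance of $v_t=(\eta_t',(cz_t)')'$ converge. Fix $J$, put $t_l=\lfloor lT/J\rfloor$, and consider the $J$ sums of $T^{-1/2}v_t$ over $(t_{l-1},t_l]$. By Lemma \ref{lem:mom}(d), any linear combination of them differs by $O(\bar\theta_b^{1/2})$ in $L^2$ from a sum of $O(T/b)$ independent terms, each with fourth moment $O(b^2/T^2)$. By Lyapunov's theorem and the covariance bound, these $J$ sums converge jointly to Brownian increments.

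Define $U^J,Q^J$ by replacing $w_t$ with $w_{t_{l-1}}$ on $(t_{l-1},t_l]$. Since $E\|w_t-w_{t_{l-1}}\|^2\lesssim1/J$, we have $E\|Q-Q^J\|\lesssim J^{-1/2}$. The first $p+1$ columns of $c(U-U^J)$ have second moment $O(J^{-2})$. The others form
$$\frac1T\sum_{l=1}^J\ \sum_{t_{l-1}<j\le t\le t_l}cz_t\eta_j',$$
which has mean $c\Gamma^+ +o(1)$ and variance $O(1/J)$ by Lemma \ref{lem:mom}(a) and (b). For fixed $J$, $(cU^J,Q^J,\xi)$ converges in law to the left-endpoint sums that approximate the integrals in \eqref{eq:bm}, jointly with $Z_\eta(1)$. Letting $J\to\infty$ gives the claim \citep[Theorem 3.2]{Bill}. Part (a) transfers it to the stopped sums.

Finally, the limiting variance of $Z_\eta$ is at least $\kappa I$. Almost surely, no nontrivial combination of its coordinates is a polynomial. So the common limit of $Q$ and $Q^\circ$ is positive definite.
\end{proof}

\begin{lemma}\label{lem:window}
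Let $V_t=\sum_{i=1}^hc_iz_{t+i}$ have fixed dimension, with $\sum_i|c_i|^2\lesssim1$. Let $\nu_n$ be the empirical law of $V_1,\dots,V_n$. If $h/n\to0$, then $E\,d_2^2(\nu_n,\cL(V_0))\to0$.
\end{lemma}

\begin{proof}
Let $f$ be bounded and Lipschitz. For $t>h$, redrawing the innovations dated $h$ or earlier makes $V_t$ independent of $V_0$. So Lemma \ref{lem:mom}(c) gives $|\operatorname{Cov}(f(V_0),f(V_t))|\lesssim\theta_{t-h}^{1/2}$, and hence $\int f\,d\nu_n-Ef(V_0)\to0$ in $L^2$. Along a subsequence, $\cL(V_0)$ has a weak limit, and $\nu_n$ converges weakly in probability to the same limit. Also $E\int\|v\|^4d\nu_n=E\|V_0\|^4\lesssim1$. Weak convergence with bounded fourth moments implies convergence in $d_2$, so $d_2(\nu_n,\cL(V_0))\pto0$. The same moment bound makes $d_2^2$ uniformly integrable.
\end{proof}

\begin{lemma}\label{lem:resid}
There are events $\cA$ with $\Pr(\cA)\to1$ and the following properties.

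(a) Let $\zeta(c)=|\tr(c(\widehat\Omega-\Omega)c')|+\|c(\widehat\Gamma^+-\Gamma^+)\|^2$. Then $\sup_{|c|\le1}E[\mathbf 1_{\cA}\zeta(c)]\to0$.

(b) Let $\widehat\nu$ be the empirical law of $\sum_{i=1}^hc_i\widehat z_{t+i}$, $t=1,\dots,T$, with indices taken modulo $T$. Then $E[\mathbf 1_{\cA}\,d_2^2(\widehat\nu,\cL(V_0))]\to0$, uniformly over $h\le b$ and $(c_i)$ as in Lemma \ref{lem:window}.
\end{lemma}

\begin{proof}
Write $\langle v\rangle^2=T^{-1}\sum_{t=1}^T\|v_t\|^2$. For a row vector $c$, least squares algebra gives $\langle c\widehat z\rangle\le\langle cz\rangle$ and $T\langle c(\widehat z-z)\rangle^2=cUQ^{-1}U'c'$. Choose $\lambda\to\infty$ with $\lambda b^2/T\to0$, and let
$$\cA=\{\|Q^{-1}\|\le\lambda,\ \ \langle\eta\rangle^2\le2r,\ \ T\langle\widehat\eta-\eta\rangle^2\le\lambda\}.$$
By Lemmas \ref{lem:mom}(b) and \ref{lem:pre}, $\Pr(\cA)\to1$ and
\begin{equation}\label{eq:res}
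E[\mathbf 1_{\cA}\langle c(\widehat z-z)\rangle^2]\lesssim|c|^2\lambda/T .
\end{equation}

(a) Let $c,\tilde c$ be unit row vectors. If $c\widehat\Gamma\tilde c'$ and $c\widehat\Gamma_0\tilde c'$ are computed from $z$, Lemma \ref{lem:mom} shows that they have variance $O(b/T)$. Their bias for $\sum_{k\ge0}cE[z_kz_0']\tilde c'$ and $cE[z_0z_0']\tilde c'$ is $\lesssim\sum_k\min(1,k/b)\delta_k\to0$. Using $\widehat z$ changes each of the $b$ autocovariances by at most
$$\langle c(\widehat z-z)\rangle\langle\tilde cz\rangle+\langle cz\rangle\langle\tilde c(\widehat z-z)\rangle .$$
On $\cA$ this is $O(\sqrt{\lambda/T})$ in $L^1$, by \eqref{eq:res}. If $\tilde c$ picks a coordinate of $\eta$, the definition of $\cA$ gives the same bound in $L^2$. Since $b\sqrt{\lambda/T}\to0$, (a) follows.

(b) Couple $\widehat\nu$ with $\nu_T$ through the index $t$. By \eqref{eq:res} and Cauchy--Schwarz, replacing $\widehat z$ by $z$ costs $O(b\lambda/T)$ in expected squared distance on $\cA$. Unwrapping the circle alters at most $b$ terms and costs $O(b/T)$. Now apply Lemma \ref{lem:window}.
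\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:est}]
Rescale $g$ so that $\sigma=1$. Define $X=\sum_sg_sz_{T+s}$ and the $q\times N$ matrices
$$a_l=\frac1{\sqrt T}\sum_s(1+s/T)^lg_s\quad(0\le l\le p),\qquad a_{p+i}=\frac1T\sum_sG_s\eta_{T+s,i}\quad(1\le i\le r).$$
Stack the $a_l$ vertically in $a$. This matrix has a fixed number of rows, and $E\|X\|^2+E|a|^2\lesssim1$. Let $\iota_0,\dots,\iota_{p+r}$ be the unit vectors of $\mathbb R^{p+r+1}$. Exchanging the order of summation in \eqref{eq:error} gives
\begin{equation}\label{eq:phi}
\cE=X-\sum_{l=0}^{p+r}a_lUQ^{-1}\iota_l-\sum_{i=1}^r\xi_i\,a_0UQ^{-1}\iota_{p+i}=:\Phi(X,aU,Q,\xi).
\end{equation}
The map $\Phi$ depends only on $(p,q,r)$ and is continuous where $Q$ is invertible. Lemma \ref{lem:pre}(a), together with Lemma \ref{lem:mom}(e) for $K_s=G_sU/T$, gives $aU=O_p(1)$. Since $X$, $\xi$ and $Q^{-1}$ are also $O_p(1)$, so is $\cE$. Inequality \eqref{eq:sigma} follows by applying Cauchy--Schwarz to each term of $\sigma^2$.
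\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
Keep $\sigma=1$. Define $(X^*,a^*)$ like $(X,a)$, with $z_s^*$ in place of $z_{T+s}$. Then $\cE^*=\Phi(X^*,a^*U^*,Q^*,\xi^*)$. Obtain $\check z$ by redrawing the innovations dated $T-b$ or earlier, and compute $(\check X,\check a)$ from it. Take $Z$ independent of everything else. We compare both $\cE$ and $\cE^*$ with $\Phi(\cR)$, where
$$\cR=(\check X,\check aU^\circ,Q^\circ,\xi^\circ).$$

\step1 We show that $d_{BL}(\cL(X,aU,Q,\xi),\cL(\cR))\to0$.

By Lemma \ref{lem:mom}(c), $X-\check X=o_p(1)$. Write
$$aU-\check aU^-=a(U-U^-)+(a-\check a)U^-.$$
The first term is $O_p(b/\sqrt T)$ by Lemmas \ref{lem:mom}(e) and \ref{lem:pre}(a). The squared norm of the second is at most
$$\Big(T^{-2}\sum_s\|G_sU^-\|^2\Big)\Big(\sum_s\|\eta_{T+s}-\check\eta_{T+s}\|^2\Big)=O_p(\theta_b).$$
Thus $(X,aU,Q,\xi)=(\check X,\check aU^-,Q^-,\xi^-)+o_p(1)$. Now $(\check X,\check a)$ is independent of $(U^-,Q^-,\xi^-)$, and $|\check a|=O_p(1)$. Condition on $(\check X,\check a)$ and apply Lemma \ref{lem:pre}(b) with $c=\check a$.

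\step2 We approximate $\cR$ using independent blocks.

The offset divides $\{1,\dots,S\}$ into blocks $\cB$ with lengths $n_{\cB}$. All but the first and last have length $b$. Let $G_{\cB}=G_{\min\cB}$, and write $\bar G_s=G_{\cB}$ for $s\in\cB$. By Cauchy--Schwarz, and when $r>0$ for the second bound,
\begin{equation}\label{eq:smooth}
\sum_s|G_s-\bar G_s|^2\le b^2,\qquad T^{-2}\sum_{\cB}n_{\cB}|G_{\cB}|^2\lesssim1 .
\end{equation}
Let $m_{\cB}^2=\sum_{s\in\cB}|g_s|^2$. Construct $z^\dagger$ from $\check z$ as in Lemma \ref{lem:mom}(d), with these block boundaries. With $0/0=0$, define the $(q+r)$-vectors $V^\dagger_{\cB}=(V^{\dagger\prime}_{\cB,0},V^\dagger_{\cB,1},\dots,V^\dagger_{\cB,r})'$ by
$$V^\dagger_{\cB,0}=m_{\cB}^{-1}\sum_{s\in\cB}g_sz^\dagger_{T+s},\qquad V^\dagger_{\cB,i}=n_{\cB}^{-1/2}\sum_{s\in\cB}\eta^\dagger_{T+s,i}.$$
Put $a_l^\dagger=a_l$ for $l\le p$, and
\begin{equation}\label{eq:dagger}
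X^\dagger=\sum_{\cB}m_{\cB}V^\dagger_{\cB,0},\qquad a^\dagger_{p+i}=\frac1T\sum_{\cB}n_{\cB}^{1/2}G_{\cB}V^\dagger_{\cB,i}.
\end{equation}
Then $E|a^\dagger|^2\lesssim1$.

Because the offset is uniform, so is the position of each date in its block. Lemma \ref{lem:mom}(d) therefore gives $E\|\check X-X^\dagger\|^2\lesssim\bar\theta_b$. Next,
$$(\check a_{p+i}-a^\dagger_{p+i})U^\circ=\frac1T\sum_sG_sU^\circ(\check\eta_{T+s,i}-\eta^\dagger_{T+s,i})+\frac1T\sum_s(G_s-\bar G_s)U^\circ\eta^\dagger_{T+s,i}.$$
Condition on $Z$, and apply Lemma \ref{lem:mom}(d) to the first sum and Lemma \ref{lem:mom}(a), block by block, to the second. By Lemma \ref{lem:pre}(a) and \eqref{eq:smooth}, the second moment is $\lesssim\bar\theta_b+b^2/T^2$. Hence
$$\cR=(X^\dagger,a^\dagger U^\circ,Q^\circ,\xi^\circ)+o_p(1).$$

\step3 We couple the resampled blocks with population blocks.

In this step $E^*$ conditions on the data and the offset. Define $V^*_{\cB}$ like $V^\dagger_{\cB}$, using $z^*$. Conditionally, these vectors are independent. They are centered because the residuals sum to zero. Let $d_{\cB}$ be the $d_2$ distance between the conditional laws of $V_{\cB}^*$ and $V_{\cB}^\dagger$. By Lemma \ref{lem:resid}(b), $E[\mathbf 1_{\cA}d_{\cB}^2]\to0$ uniformly over blocks and offsets.

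Realize each pair $(V_{\cB}^*,V_{\cB}^\dagger)$ as an optimal coupling, conditionally independently across blocks and of $Z^*$. Define $(X^\dagger,a^\dagger)$ again by \eqref{eq:dagger}. The conditional law of $(V^\dagger_{\cB})_{\cB}$ does not depend on the data. So $(X^\dagger,a^\dagger)$ has the same law as in Step 2 and is independent of the data and $Z^*$. We claim that
\begin{equation}\label{eq:couple}
X^*-X^\dagger=o_p(1),\qquad (a^*-a^\dagger)U^*=o_p(1).
\end{equation}
The first part holds because $E^*\|X^*-X^\dagger\|^2\le\sum_{\cB}m_{\cB}^2d_{\cB}^2$ and $\sum_{\cB}m_{\cB}^2\le1$.

For the second part we cannot use the operator norm of $U^*$, which may grow with $N$. Instead, the It\^o isometry and Lemma \ref{lem:resid}(a) give, for all $c$,
\begin{equation}\label{eq:ustar}
E^*\|cU^*\|^2\le L\,\{|c|^2+\zeta(c)\},\qquad L\lesssim1+\tr\widehat\Omega_{\eta\eta}=O_p(1),
\end{equation}
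where $L$ does not depend on $c$. Decompose
$$(a^*_{p+i}-a^\dagger_{p+i})U^*=\frac1T\sum_s(G_s-\bar G_s)U^*\eta^*_{s,i}+\frac1T\sum_{\cB}n_{\cB}^{1/2}G_{\cB}U^*(V^*_{\cB,i}-V^\dagger_{\cB,i})=:A_1+A_2 .$$
Independence across blocks and Cauchy--Schwarz within blocks yield
$$E^*\|A_1\|^2\le\frac{b\langle\widehat\eta\rangle^2L}{T^2}\sum_s\big\{|G_s-\bar G_s|^2+\zeta(G_s-\bar G_s)\big\}=O_p(b^3/T^2).$$
Let $k_{\cB}=E^*(V^*_{\cB,i}-V^\dagger_{\cB,i})^2\le d_{\cB}^2$. The marginal laws of $V^*_{\cB,i}$ and $V^\dagger_{\cB,i}$ depend on $\cB$ only through $n_{\cB}$, which takes at most three values. By Lemma \ref{lem:resid}(b) their second moments are $O_p(1)$, so $\bar k=\max_{\cB}k_{\cB}=O_p(1)$. Therefore
$$E^*\|A_2\|^2=\frac1{T^2}\sum_{\cB}n_{\cB}k_{\cB}E^*\|G_{\cB}U^*\|^2\le\frac L{T^2}\sum_{\cB}n_{\cB}|G_{\cB}|^2d_{\cB}^2+\frac{L\bar k}{T^2}\sum_{\cB}n_{\cB}\zeta(G_{\cB}).$$
Without the factors $L$ and $L\bar k$, both terms have vanishing expectation on $\cA$, by Lemma \ref{lem:resid} and \eqref{eq:smooth}. This proves \eqref{eq:couple}.

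\step4 We show that $d_{BL}(\cL^*(X^*,a^*U^*,Q^*,\xi^*),\cL(\cR))\pto0$.

Let $c$ be non-random, with as many rows as $a$ and $|c|\le R$. The law of $(cU^\circ,Q^\circ,\xi^\circ)$ is a continuous function of a bounded parameter of fixed dimension, namely $c\Gamma^+$ and the variance of $(Z_\eta,cZ)$. Continuity is seen by writing the latter process as the square root of its variance times a standard Brownian motion. The law $\cL^*(cU^*,Q^*,\xi^*)$ is the same function of the estimated parameter. Lemma \ref{lem:resid}(a) and polarization thus give
$$\sup_{|c|\le R}E\,d_{BL}\big(\cL^*(cU^*,Q^*,\xi^*),\cL(cU^\circ,Q^\circ,\xi^\circ)\big)\to0 .$$
Since $(X^\dagger,a^\dagger)$ is independent of the data and $Z^*$, we may integrate this bound over $c=a^\dagger$ and then let $R\to\infty$. Combining the result with \eqref{eq:couple} and Step 2 proves the claim.

The vector $\cR$ and the matrix $(Q^\circ)^{-1}$ are tight. Along a subsequence, Steps 1 and 4 and the continuous mapping theorem give a random vector $\cE_\infty$ with
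\begin{equation}\label{eq:limit}
\Phi(\cR)\Rightarrow\cE_\infty,\qquad\cE\Rightarrow\cE_\infty,\qquad d_{BL}(\cL^*(\cE^*),\cL(\cE_\infty))\pto0 .
\end{equation}

\step5 We show that $\|\cE_\infty\|^2$ has no atoms.

By the portmanteau theorem it suffices that, for each $x$,
\begin{equation}\label{eq:atom}
\lim_{\rho\downarrow0}\limsup_T\Pr\big(\big|\,\|\Phi(\cR)\|^2-x\big|<\rho\big)=0 .
\end{equation}
Pass to a subsequence along which $\sum_s|g_s|^2\to m\in[0,1]$.

Suppose $m>0$. Given $Z$, we can write $\Phi(\cR)=\sum_sc_s\check z_{T+s}-v$, where $c_s$ agrees with $g_s$ outside the first $r$ columns. So $\sum_s|c_s|^2\ge m/2$ for large $T$. Assumption \ref{as:anti} then bounds the probability in \eqref{eq:atom} by $\omega(2\rho/m)$.

Suppose $m=0$. Since $\sigma=1$, Assumption \ref{as:dep}(b) gives $E|\check a|^2\gtrsim1$. Each entry $A$ of $\check a$ is a constant or a linear form in $\check z$. So, for some constant $K$ and all $\rho<1$, we have $\Pr(A^2<\rho EA^2)\le\omega(K\rho)$. If $|\check a|^2<\rho E|\check a|^2/2$, the entries with $A^2<\rho EA^2$ account for at least half of $E|\check a|^2$. By Markov's inequality this has probability at most $2\omega(K\rho)$. Hence $1/|\check a|=O_p(1)$.

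Write $Z_e=\Omega_{e\eta}\Omega_{\eta\eta}^{-1}Z_\eta+Z_\perp$, where $Z_\perp$ is independent of $Z_\eta$ and has variance $\Omega_\perp\succeq\kappa I$. Given $\check z$ and $Z_\eta$, the last $N-r$ rows of $U^\circ(Q^\circ)^{-1}$ are Gaussian with variance $(Q^\circ)^{-1}\otimes\Omega_\perp$. The first $r$ columns of $\check a$ vanish. So by \eqref{eq:phi}, $\Phi(\cR)$ is conditionally Gaussian, and the trace $v$ of its variance satisfies
$$v\ge\frac{\kappa|\check a|^2}{\|Q^\circ\|(1+\|\xi^\circ\|)^2}.$$
Thus $1/v=O_p(1)$. Condition further on all principal components but the largest, which has variance at least $v/q$. The squared norm is a monic quadratic in that component. A monic quadratic lies within $\rho$ of $x$ on a set of length at most $2\sqrt{2\rho}$. The conditional probability is therefore at most $2\sqrt{q\rho/v}$, and \eqref{eq:atom} follows.

\step6 Let $F_\infty$ be the distribution function of $\|\cE_\infty\|^2$, which is continuous by Step 5. By \eqref{eq:limit} and P\'olya's theorem, the conditional distribution function of $\|\cE^*\|^2$ converges to $F_\infty$ uniformly, in probability. Hence $F_\infty(\widetilde q_{1-\alpha})\pto1-\alpha$, and in particular $\widetilde q_{1-\alpha}=O_p(1)$. Also $F_\infty(\|\cE\|^2)$ converges in law to a uniform variable. Finally,
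$$\Pr\{F_\infty(\|\cE\|^2)>F_\infty(\widetilde q_{1-\alpha})\}\le\Pr(\gamma\notin\mathcal C)\le\Pr\{F_\infty(\|\cE\|^2)\ge F_\infty(\widetilde q_{1-\alpha})\},$$
and both bounds tend to $\alpha$. Every sequence of configurations has a subsequence along which this holds, which proves the theorem.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:weights}]
(a) The shortened panel satisfies Assumption \ref{as:span}, with $x_{T-n}$ absorbed in the intercept. The event $\{\gamma\in\mathcal C\}$ depends only on the weights and $\{z_t\}_{t>T-n}$. Its probability changes by $o(1)$ if we make these independent. Then condition on the weights and apply Theorem \ref{thm:main}.

(b) Both $\cE$ and $\cE^*$ are linear in $g$. Replacing $H_s$ by $H(D_s)$ changes each by a sum of boundedly many terms, one for each set $D$ and each matrix entry. Such a term is an entry of $H_s-H(D_s)$ times the value of $\cE$ or $\cE^*$ at a non-random $\tilde g$ with $\sum_s|\tilde g_s|^2\lesssim\|C\|^2$. By \eqref{eq:limit} and \eqref{eq:sigma}, the changes are $o_p(\|C\|)$. The identity columns of $H(D_s)$ give $\sigma\gtrsim\|C\|$. So \eqref{eq:limit} persists, and Step 6 applies.
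\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:range}]
(a) Write $Y_t(0)=\mu+\bar\Lambda x_t+\tilde e_t$ with $\tilde e_t=(0',e_t')'$. We first show that $(I-\widehat B)\bar\Lambda=O_p(1/T)$.

Row $i$ of $I-\widehat B$, say $v'$, minimizes the sample variance of $v'Y_t$ over a fixed polytope. That polytope meets the null space of $\bar\Lambda'$, because $(I-B)\bar\Lambda=0$. By \citet{Hoffman}, the distance to the solution set of a feasible linear system is at most a constant times the violation of the system. So the polytope contains $v_0$ with $\bar\Lambda'v_0=0$ and $\|v-v_0\|\lesssim\|u\|$, where $u=\bar\Lambda'v$. Writing $\widehat\Sigma$ for sample covariances, optimality of $v$ gives
$$u'\widehat\Sigma_{xx}u\le-2u'\widehat\Sigma_{x\tilde e}v+v_0'\widehat\Sigma_{\tilde e\tilde e}v_0-v'\widehat\Sigma_{\tilde e\tilde e}v\le O_p(1)\|u\|,$$
since $\widehat\Sigma_{x\tilde e}$ and $\widehat\Sigma_{\tilde e\tilde e}$ are $O_p(1)$ by Lemmas \ref{lem:mom} and \ref{lem:pre}. As $\widehat\Sigma_{xx}\succeq T\lambda_{\min}(Q)I$, we get $u=O_p(1/T)$.

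Every $M_{D_sD_s}$ is a principal submatrix of the positive definite $M_{DD}$. With $H_s=(M_{D_sD_s})^{-1}M_{D_s\cdot}$, it follows that $\max_s\|\widehat H_s-H_s\|=o_p(1)$ and $\max_s\|\widehat H_s\bar\Lambda\|=O_p(1/T)$. Normalize $\|C\|=1$, so that $\sum_s\|C_s\|\le\sqrt S$. For $t\le T$, let
$$\widehat V_t=\sum_sC_s\widehat H_s(Y_{t+s}(0)-\bar Y),\qquad V_t=\sum_sC_sH_s\tilde e_{t+s}.$$
Grouping periods by their treated set $D'$, we have
$$\|\widehat V_t-V_t\|\le o_p(1)\sum_{D'}\Big\|\sum_{s:D_s=D'}C_s\otimes\tilde e_{t+s}\Big\|+\frac{O_p(1)}T\sum_s\|C_s\|\|x_{t+s}-\bar x\|+O_p\big(\sqrt{S/T}\big),$$
where the $o_p$ and $O_p$ factors do not depend on $t$. The two sums have expectations $O(1)$ and $O(\sqrt{ST})$, uniformly in $t$. Hence $\|\widehat V_T-V_T\|$ and the average of $\|\widehat V_t-V_t\|$ over $t\le T-S$ are $o_p(1)$.

Take a subsequence along which $V_0$ converges in law. Then $\widehat V_T$ has the same limit and, by Lemma \ref{lem:window}, so does the empirical law of the $\widehat V_t$, in probability. The identity columns of $H_s$ keep the coefficients of $V_0$ bounded away from zero in norm. So the squared norm of the limit has no atoms, by Assumption \ref{as:anti}. Under $H_0$ we have $\widehat P=\|\widehat V_T\|^2$, and the argument of Step 6 finishes the proof.

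(b) With two units, $\widehat H_s=(1,-1)$. For $t\le T-S$, the variables $\widehat V_T$ and $\widehat V_t$ are centered, jointly normal and uncorrelated. Their variances are $2(1/S+1/T)$ and $2(1/S-1/T)$. Almost surely, the set of levels at which the test rejects has length equal to the fraction of $t\le T-S$ with $|\widehat V_t|<|\widehat V_T|$. The expectation of this fraction is
$$\frac2\pi\arctan\sqrt{\frac{T+S}{T-S}}=\frac12+\frac1\pi\arcsin\frac ST .\qedhere$$
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:erg}]
Both parts add a series of independent components to the Gaussian outcome of unit 1. Such stage-by-stage constructions are standard in negative results for ergodic processes; see \citet{AN}.

(a) Add $\sum_{k\ge1}h_k\cos(\lambda_kt+\phi_k)$, where $h_k=2^{-k^2}$ and the phases are independent and uniform on $[0,2\pi]$. Choose $T_k>T_{k-1}$ so large that, at $T=T_k$, the noise and the first $k-1$ waves contribute at most $h_k/k^2$ in $L^2$ to each $\widehat V_t$. This is possible because $S\to\infty$. Then choose $\lambda_k$ with $1/k\le\lambda_kT_k\le2/k$, rationally independent of $2\pi,\lambda_1,\dots,\lambda_{k-1}$. The series is a bounded function of an ergodic rotation, so the process is ergodic.

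The later waves contribute at most $2\cdot4^{-k}h_k$ to $\widehat V_t$. A Taylor expansion of wave $k$ gives, at $T=T_k$,
$$\frac{\widehat V_t}{h_k\lambda_kT}=-\Big(\frac tT-\frac12\Big)\sin\phi_k+o(1)$$
in $L^2$, uniformly in $t\le T$, as $k\to\infty$. The absolute value of the leading term at $t=T$ exceeds its value on $[\rho T,(1-\rho)T]$ by at least $\rho|\sin\phi_k|$. So the fraction of $t\le T-S$ with $|\widehat V_t|<|\widehat V_T|$ tends to one in probability.

(b) Set all treated outcomes to zero, so that $-\gamma$ is the post-treatment average of $y_{1,t}(0)$. Let $h_k=2^{-k}$. Component $k$ is $\chi^k_t=\sum_{j=0}^{\ell_k-1}\beta^k_{t-j}$. The $\beta^k_t$ are independent, and each is standard normal with probability $h_k/\ell_k$ and zero otherwise. Since $E(\chi_t^k)^4\le6h_k$, the series $\sum_k\chi^k_t$ converges in $L^4$. It is a stationary function of an i.i.d.\ sequence and hence ergodic.

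It remains to choose $\ell_k$. The process with only the first $k-1$ components is a finite moving average, so it satisfies Assumption \ref{as:dep}(a). Its independent Gaussian noise gives Assumption \ref{as:dep}(b) and, by the Gaussian bound in Step 5, Assumption \ref{as:anti}. So we can take $T_k>T_{k-1}$ such that $h_k^2S_{T_k}\ge T_k$ and the interval $\mathcal I^{(k)}$ computed from that process at $T_k$ is longer than $h_k^3$ with probability at most $h_k$. Put $S=S_{T_k}$ and $\ell_k=\lceil h_k^2S\rceil\le2h_k^2S\le S/2$.

The probability that some component $j\ge k$ is nonzero in periods $0,\dots,T_k$ is at most $\sum_{j\ge k}(T_k+\ell_j)h_j/\ell_j\le4h_k$. Outside this event, $\mathcal I_{T_k}=\mathcal I^{(k)}$. With probability at least $1-e^{-1/(4h_k)}$, some $\beta^k_t$ with $T_k<t\le T_k+S-\ell_k+1$ is nonzero. Given the locations of the nonzero terms, the contribution of $\chi^k$ to $\gamma$ is then normal with standard deviation at least $h_k^2$. It is independent of $\mathcal I^{(k)}$ and of the rest of $\gamma$. Therefore
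$$\Pr(\gamma\in\mathcal I_{T_k})\le4h_k+h_k+e^{-1/(4h_k)}+h_k^3/h_k^2\to0 .\qedhere$$
\end{proof}

\section{Primitive Assumptions}

We use the factor model of CLW, with a polynomial $\mu(t)$ of degree at most $p$ added:
$$Y_t(0)=\mu(t)+\Lambda^1f_t^1+\Lambda^0f_t^0+\varepsilon_t .$$
Here $f_t^1\in\mathbb R^r$ is integrated and $\Lambda^1$ has rank $r$. The conditions of CLW give $(I-B)\Lambda^1=0$ and an invertible $M_{D_SD_S}$. If $\Lambda^1v$ vanishes on the never-treated units, it is supported on $D_S$ and annihilated by $M$, so it is zero. Their conditions thus imply that the never-treated rows of $\Lambda^1$ have rank $r$. For a fixed panel, this is all we require of the loadings.

\begin{condition}[linear factor model]\label{cond}
There are a constant $K$ and a non-increasing summable sequence $(\psi_j)$ with the following properties.

(a) $v_t=((f_t^1-f^1_{t-1})',f_t^{0\prime},\varepsilon_t')'=\sum_{j\ge0}\Psi_j\epsilon_{t-j}$ with $\|\Psi_j\|_{op}\le\psi_j$. The spectral density of $v_t$ is at least $I/K$ at all frequencies.

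(b) The vectors $\epsilon_t$ are i.i.d. Their coordinates are independent, with mean zero, variance one, and fourth moments and densities bounded by $K$.

(c) The first $r$ units are never treated. Their rows $\Lambda_x^1,\Lambda_x^0$ of the loading matrices satisfy $\|(\Lambda_x^1)^{-1}\|_{op}\le K$ and $\|\Lambda_x^0\|_{op}\le K$.
\end{condition}

The number of stationary factors and the loadings of the other units are unrestricted.

\begin{lemma}\label{lem:prim}
Condition \ref{cond} implies Assumptions \ref{as:span}--\ref{as:anti}, with $(\delta,\kappa,\omega)$ depending only on $K$, $(\psi_j)$ and $q$.
\end{lemma}

\begin{proof}
Partition $u_t=\Lambda^0f_t^0+\varepsilon_t$ and $\Lambda^1$ into anchor rows $x$ and other rows $y$. The equations in Assumption \ref{as:span} hold with
$$\Lambda=\Lambda_y^1(\Lambda_x^1)^{-1},\qquad\eta_t=\Lambda_x^1(f_t^1-f_{t-1}^1)+u_{x,t}-u_{x,t-1},\qquad e_t=u_{y,t}-\Lambda u_{x,t}.$$
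Thus $z_t=L_0v_t+L_1v_{t-1}$ for matrices $L_0,L_1$. Let $c$ be a complex row vector. The first $r$ entries of $c(L_0+e^{i\lambda}L_1)$ are $c_\eta\Lambda_x^1$. By (c), $\|cL_1\|+\|[c_\eta,0]L_0\|\lesssim\|c_\eta\Lambda_x^1\|$. Hence, uniformly in $\lambda$,
$$\|c(L_0+e^{i\lambda}L_1)\|^2\asymp n(c)^2:=\|c_\eta\Lambda_x^1\|^2+\|[0,c_e]L_0\|^2 .$$
The function $n$ is a norm, because $[0,c_e]L_0$ contains $c_e$ as a subvector. By (a) and Parseval's identity, $E(\sum_tc_tz_t)^2\asymp\sum_tn(c_t)^2$. This gives nonsingularity, $|c|\asymp n(c)$, and Assumption \ref{as:dep}(b). By (b), $\|a'\epsilon_0\|_4\lesssim\|a\|$ for every vector $a$. So Assumption \ref{as:dep}(a) holds with $\delta_k$ proportional to $\psi_{\max(k-1,0)}$.

For Assumption \ref{as:anti}, write $\sum_tc_tz_t=A\epsilon$, where $\epsilon$ lists the scalar innovations and $\|A\|\gtrsim1$. By the portmanteau theorem, it suffices to treat finitely many innovations. In the singular value decomposition of $A$, the largest singular value is $\gtrsim1$, and $A\epsilon$ is a function of $k\le q$ orthonormal combinations $V$ of $\epsilon$. Theorem 1.1 of \citet{RV} states that a $k$-dimensional orthogonal projection of independent variables with densities at most $K$ has density at most $(K_0K)^k$, for an absolute constant $K_0$. Also $\Pr(\|V\|>R)\le q/R^2$. Integrating first over the leading coordinate, as in Step 5, bounds the probability in the assumption by a multiple of $R^{-2}+R^{q-1}\sqrt\rho$ for $R\ge1$. For $\rho\le1$, taking $R=\rho^{-1/(2q+2)}$ gives $\omega(\rho)\lesssim\rho^{1/(q+1)}$.
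\end{proof}

The anchors can be chosen from the data as follows. Go through the never-treated units in a fixed order. Regress each on $(1,t,\dots,t^p)$ and the anchors chosen so far, and make it an anchor if its mean squared residual exceeds $\sqrt T$.

\begin{lemma}
Suppose a fixed panel with a fixed set of never-treated units satisfies Condition \ref{cond} after some relabeling of those units. With probability tending to one, the rule selects a non-random set of $r$ units for which Condition \ref{cond} holds. For this panel, Theorem \ref{thm:main} therefore remains true with selected anchors and unknown $r$.
\end{lemma}

\begin{proof}
We show by induction that a unit is selected exactly when its row of $\Lambda^1$ is outside the span of the rows selected before it. If it is inside the span, some choice of coefficients leaves a stationary residual. The mean squared residual is then $O_p(1)$. Otherwise, the unit and the earlier anchors can be completed to $r$ never-treated units with independent rows. By Lemma \ref{lem:prim}, these are valid anchors. With $Q$ formed from them, the mean squared residual is at least $T\lambda_{\min}(Q)$. This exceeds $\sqrt T$ with probability tending to one, by Lemma \ref{lem:pre}.
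\end{proof}

\end{document}
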